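# Min-Max Optimization of Hidden Convex-Concave Payoffs via Multiscale Anchoring: Local Regret, Near-Optimal Rates, and Functional Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider zero-sum games whose payoff becomes convex for the minimizer and concave for the maximizer after nonlinear changes of variables that the algorithm does not know. Fatkhullin, He, and Hu [7] left the extension of their theory of hidden convexity to such games as an open direction. Existing general methods either use the hidden maps or converge more slowly than in the convex-concave case. We show that the convex-concave rates can be attained when the maps have Lipschitz, uniformly nondegenerate Jacobians. Our algorithm finds a point with duality gap $\varepsilon$ using $\widetilde{\mathcal O}(\varepsilon^{-1})$ exact gradients of a smooth payoff, or $\widetilde{\mathcal O}(\varepsilon^{-2})$ stochastic subgradients of a nonsmooth payoff. Both bounds are dimension-free and optimal in $\varepsilon$ up to logarithms. Each player's map may depend on the opponent's strategy, as in Markov games. We build on the observation of Barakat et al. [2] that hidden-convex regret is a line integral whose circulation can defeat gradient descent. We prove that anchoring the iterates to moving averages at all dyadic time scales locally outweighs this circulation. As a corollary, we solve stochastic problems with hidden-convex constraints in $\widetilde{\mathcal O}(\varepsilon^{-2})$ queries without a constraint qualification.

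## 1 Introduction

The oracle complexity of convex-concave min-max optimization is well understood. Consider a domain of diameter $D$, a smoothness constant $L$, and a level $S$ of noise and nonsmoothness. Stochastic mirror-prox [10] reaches duality gap $\varepsilon$ after

$$
\mathcal O\left(\frac{LD^2}{\varepsilon}+\frac{S^2D^2}{\varepsilon^2}\right) \tag{1}
$$

queries, and neither term can be improved [15, 16].

Many games in machine learning are convex-concave only in coordinates that the players do not control directly. Examples include generative models parameterized by weights [14, 20] and Markov games parameterized by policies [5, 11]. The change of variables is often unavailable, for instance because it depends on an unknown environment. Fatkhullin, He, and Hu [7] developed a theory of stochastic *minimization* under such hidden convexity. Among the directions they left open were saddle-point problems and hidden-convex constraints [7, Section 7].

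The usual proof of (1) bounds the players' regret and then averages their iterates. Both steps fail under hidden convexity. The averaging would have to take place in the unknown coordinates. The failure of the regret bound was explained by Barakat, Kontogiannis, Pollatos, Panageas, and Varvitsiotis [2] in the setting of online learning. They wrote the regret of gradient descent as a discrete line integral along its trajectory. Without a Hessian compatibility condition on the reparameterization, this integral can be nonzero around a loop, and repeating the loop produces linear regret. Since gradient dynamics in games tend to rotate, we are led to the following question.

> *Can hidden convex-concave games be solved at the convex-concave rates, without access to the hidden maps and without Hessian compatibility?*

We show that they can, up to logarithmic factors and a polynomial in the distortion of the maps, provided that the maps are smooth.

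### 1.1 Main contributions

- **Local regret without Hessian compatibility.** We pull an optimistic gradient method toward $\mathcal O(\log T)$ moving averages of its own iterates. On balls of inverse-logarithmic radius, this restores the usual regret bound for every gradient sequence, up to a logarithm (Theorem 1).

- **Near-optimal rates for games.** We attain (1) globally, up to logarithms and a polynomial in the distortion (Theorem 2). One algorithm covers smooth, nonsmooth, exact and stochastic oracles. It returns a single pair of strategies.

- **Functional constraints.** We obtain $\widetilde{\mathcal O}(\varepsilon^{-2})$ complexity for nonsmooth stochastic problems with hidden-convex constraints (Corollary 3). For smooth maps, this improves the $\widetilde{\mathcal O}(\varepsilon^{-3})$ bound of [8], which requires exact oracles.

### 1.2 Related Work

**Hidden games.** Gradient descent-ascent can cycle in hidden bilinear games [20]. Preconditioning and surrogate losses restore convergence [6, 14, 17], but they evaluate the hidden maps or their Jacobians. Riemannian min-max methods [13] similarly use the geometry in which the payoff is convex-concave.

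The closest works that avoid the maps are those of Daskalakis, Foster, and Golowich [5], on two-timescale methods under gradient domination, and Kalogiannis et al. [11], on regularized methods for zero-sum convex Markov games. Their rates are polynomial but slower than (1). To our knowledge, neither term of (1) was known to be attainable for general hidden convex-concave payoffs. Tabular Markov games admit optimal model-based methods [24], which use more than a gradient oracle.

**Hidden-convex minimization.** Projected stochastic gradient methods have complexity $\widetilde{\mathcal O}(\varepsilon^{-3})$ on weakly convex, hidden-convex objectives, even for nonsmooth maps [7]. Tyurin et al. [19] report $\widetilde{\mathcal O}(\varepsilon^{-2})$ for unconstrained minimization when the map has a Lipschitz Jacobian. Functional constraints are treated in [8] with exact oracles and in [21] through a stochastic penalty method. The online guarantees of [2, 9] assume Hessian compatibility.

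**Borrowed techniques.** The line-integral viewpoint and the direct use of optimality conditions come from [2]. Moving-average anchors and slow copies of the iterate appear in smoothed descent-ascent [23] and Lookahead-Minmax [3]. Our optimistic correction is that of [12], and Theorem 1 has the form studied in [18]. Comparing line integrals across scales goes back to Young [22]. We also use recursive regularization [1, 4] and the confidence amplification of [15]. The main new ingredient is Lemma 2, which shows that anchors at all scales dominate an unknown circulation.

## 2 Min-Max Optimization of Hidden Convex-Concave Payoffs

**The game.** Let $\mathcal X$ and $\mathcal Y$ be compact convex sets, each viewed in its affine hull, and let $\mathcal Z=\mathcal X\times\mathcal Y$. The payoff $f:\mathcal Z\to\mathbb R$ is $G$-Lipschitz in each variable. We seek a point with small duality gap

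$$
\operatorname{Gap}(x,y):=\max_{v\in\mathcal Y}f(x,v)-\min_{u\in\mathcal X}f(u,y).
$$

**Assumption 1 (Hidden convexity-concavity).** There are maps $p,q$ from $\mathcal Z$ into Euclidean spaces such that:

1. For each $y$, the map $p(\cdot,y)$ is injective with convex image, and $f(\cdot,y)$ is a convex function of $p(\cdot,y)$.
2. For each $x$, the map $q(x,\cdot)$ is injective with convex image, and $-f(x,\cdot)$ is a convex function of $q(x,\cdot)$.

**Assumption 2 (Smooth maps).** The partial Jacobians $J_p=\partial_xp$ and $J_q=\partial_yq$ are $\beta$-Lipschitz on $\mathcal Z$. For some $\mu>0$, they satisfy $\|J_p(z)e\|\ge\mu\|e\|$ and $\|J_q(z)e'\|\ge\mu\|e'\|$ for all $z,e,e'$.

Let $D$ bound the diameters of $\mathcal X$, of $\mathcal Y$, and of all the sets $\mu^{-1}p(\mathcal X,y)$ and $\mu^{-1}q(x,\mathcal Y)$. Put

$$
\kappa:=\beta/\mu,\qquad \zeta:=1+\kappa D .
$$

We call $\zeta$ the *distortion*. Convex-concave games have $\zeta=1$.

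**Assumption 3 (Oracle).** There is a field $V=(V^x,V^y)$ such that $V^x(x,y)$ is a Fréchet subgradient of $f(\cdot,y)$ relative to $\mathcal X$, and $V^y(x,y)$ is one of $-f(x,\cdot)$ relative to $\mathcal Y$. For some $L>0$ and $M\ge0$,

$$
\|V(z)-V(z')\|\le L\|z-z'\|+M\qquad\text{for all }z,z'\in\mathcal Z.
$$

A query at $z$ returns a vector $g$ that, conditionally on the past, satisfies $\mathbb Eg=V(z)$ and $\mathbb E\|g-V(z)\|^2\le\sigma^2$. We write $S^2:=M^2+\sigma^2$.

Smooth payoffs have $M=0$. For nonsmooth payoffs with bounded $V$, one can take $M=2\sup\|V\|$ and $L=\varepsilon/D^2$. The algorithm knows the bounds $G,D,\kappa,L,S$ and can project onto the intersection of $\mathcal X$ or $\mathcal Y$ with a ball. It never evaluates $p$ or $q$.

**Example 1 (Separate maps).** Let $f(x,y)=h(p(x),q(y))$, where $h$ is Lipschitz and convex-concave and $p,q$ are $C^2$ diffeomorphisms onto convex sets. Then Assumptions 1 and 2 hold.

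**Example 2 (Convex Markov games).** Consider a finite discounted Markov game whose initial distribution has full support. Let $x,y$ be the stationary policies and $p,q$ the players' state-action occupancy measures. For fixed $y$, the image of $p(\cdot,y)$ is a polytope. The map $p$ is smooth, and its left inverse $x(a\mid s)=p(s,a)/\sum_{a'}p(s,a')$ has a bounded derivative. The same holds for $q$, so Assumption 2 is satisfied. Assumption 1 holds when each player's loss is convex in that player's occupancy measure for a fixed opponent.

**Additional notation.** Norms are Euclidean or the induced operator norms. A *box* with center $(a,b)\in\mathcal Z$ and radius $r$ is the set

$$
B((a,b),r):=B^x\times B^y=\{x\in\mathcal X:\|x-a\|\le r\}\times\{y\in\mathcal Y:\|y-b\|\le r\}.
$$

For $z=(x,y)$ and $w=(u,v)$, the *hidden direction* $\Lambda(z,w)=(\Lambda^x(z,u),\Lambda^y(z,v))$ is defined by

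$$
J_p(z)\Lambda^x(z,u)=p(u,y)-p(x,y),\qquad J_q(z)\Lambda^y(z,v)=q(x,v)-q(x,y).
$$

Lemma 1 in Appendix A shows that these equations have unique solutions and that

$$
f(x,v)-f(u,y)\le\langle V(z),-\Lambda(z,w)\rangle. \tag{2}
$$

Thus $\Lambda(z,w)$ plays the role that $w-z$ has in convex analysis. We denote the difference by $R(z,w):=\Lambda(z,w)-(w-z)$. Both are used only in the analysis.

## 3 Regret Analysis of Multiscale Anchoring

### 3.1 Algorithm

The method keeps $K$ moving averages of its iterates, with rates $\gamma_j=2^{-j}$ for $j=0,\dots,K-1$.

> **Algorithm 1 (Multiscale anchoring).**
>
> *Input:* a box $B$ with center $z_0$, a differentiable convex regularizer $\psi$, and parameters $\eta,T,K$.
>
> Set $m_0^j=z_0$ for all $j$. Query $g_0$ at $z_0$ and set $g_{-1}=g_0$. For $t=1,\dots,T$:
>
> 1. Compute
> $$z_t=\arg\min_{z\in B}\Big\{\eta\langle 2g_{t-1}-g_{t-2},z\rangle+\eta\psi(z)+\sum_{j=0}^{K-1}\frac{\gamma_j}{2}\|z-m^j_{t-1}\|^2\Big\}.$$
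> 2. Set $m_t^j=(1-\gamma_j)m^j_{t-1}+\gamma_jz_t$ for all $j$.
> 3. Query $g_t$ at $z_t$.
>
> *Output:* $\frac1T\sum_{t=1}^Tz_t$.

For the quadratic regularizers used below, each step requires one projection per player.

### 3.2 Regret Bound

**Theorem 1 (Local regret).** *Let Assumptions 1 and 2 hold. Let $B$ have radius $r$, and suppose that $T\le2^{K-1}$ and $\kappa rK\le1/200$. For every $\eta>0$, every sequence $(g_t)$ and every $w\in B$, Algorithm 1 satisfies*

$$
\sum_{t=1}^T\langle g_t+\nabla\psi(z_t),-\Lambda(z_t,w)\rangle
\le\frac{8Kr^2}{\eta}+8\eta\sum_{t=1}^T\|g_t-g_{t-1}\|^2-\frac1{8\eta}\sum_{t=1}^T\|z_t-z_{t-1}\|^2 .
$$

When $\psi=0$ and $g_t=V(z_t)$, inequality (2) shows that the left side bounds the sum of the players' regrets against $w$. For bounded gradients and $K=\mathcal O(\log T)$, tuning $\eta$ gives $\mathcal O(r\sqrt{T\log T})$.

### 3.3 Proof Sketch of Theorem 1

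The complete proof is in Appendix B.

**Regret as a line integral.** For unprojected gradient descent, $\eta$ times the linearized regret equals $\sum_t\langle\Lambda(z_t,w),z_{t+1}-z_t\rangle$. This is the line integral of [2], written in the original coordinates. The part $w-z$ of $\Lambda$ is a gradient field and telescopes. The part $R$ may have nonzero circulation. Shrinking the box makes its Lipschitz constant $\theta=\mathcal O(\kappa r)$ small, but repeated loops can still accumulate a contribution linear in $T$.

**The effect of the anchors.** In Algorithm 1, the gradient drives the sum of the $K$ moving averages. The telescoping part now leaves a negative term $-\mathcal E/2$, where

$$
\mathcal E=\sum_{j,t}\gamma_j\|z_t-m^j_{t-1}\|^2 .
$$

A loop of period about $2^j$ contributes to $\mathcal E$ through the $j$th anchor, which lags behind it.

**Bounding the circulation.** The slowest average hardly moves, so the integral of $R$ along it is small. The integrals along two consecutive averages differ by at most a multiple of $\theta$ times the area swept between them. Summation by parts bounds these areas by $\mathcal O(\mathcal E)$ in total. Over all $K$ anchors, the circulation therefore costs $\mathcal O(\theta K\mathcal E)$ plus boundary terms. The negative term absorbs it when $\theta K$ is small.

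## 4 Complexity Analysis for Hidden Convex-Concave Games

### 4.1 Complexity Bound

**Theorem 2 (Near-optimal rates).** *Let Assumptions 1–3 hold, let $0<\varepsilon\le GD$, and let $0<\delta<1$. With probability at least $1-\delta$, Algorithm 2 returns $\hat z\in\mathcal Z$ with $\operatorname{Gap}(\hat z)\le\varepsilon$. It makes*

$$
\widetilde{\mathcal O}\left(\zeta^2\Big(1+\frac{LD^2}{\varepsilon}\Big)+\zeta^4\,\frac{S^2D^2}{\varepsilon^2}\right)
$$

*queries. The hidden factor is polylogarithmic in $\zeta$, $GD/\varepsilon$, $LD^2/\varepsilon$, $SD/\varepsilon$ and $1/\delta$, and does not depend on the dimension.*

Our class contains convex-concave games. In sufficiently high dimension, deterministic first-order methods need $\Omega(LD^2/\varepsilon)$ queries on smooth games of that kind [16]. Convex minimization already requires $\Omega(S^2D^2/\varepsilon^2)$ queries [15]. For bounded distortion, Theorem 2 matches both lower bounds up to logarithms.

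The algorithm solves a sequence of regularized local games. For a regularizer $\psi(x,y)=\psi_1(x)+\psi_2(y)$, the corresponding payoff is

$$
f_\psi(x,y):=f(x,y)+\psi_1(x)-\psi_2(y).
$$

The routine $\mathrm{Solve}(\psi,B)$ repeats Algorithm 1 on $B$ and selects an output close to a majority of the outputs. It locates the saddle point of $f_\psi$ to within one hundredth of the radius of $B$. Appendix C specifies this routine and the logarithmic parameter $K$. The other parameters are

$$
\rho=\frac{D}{200\zeta K},\qquad \alpha=\frac{\rho}{50D},\qquad N=\Big\lceil\log_2\frac{2GD}{\varepsilon}\Big\rceil,\qquad \lambda_*=\frac{\varepsilon}{8ND\rho}. \tag{3}
$$

> **Algorithm 2 (Search and refine).**
>
> Choose any $(\hat x,\hat y)\in\mathcal Z$. Set $a=\hat x$ and $\lambda=\nu=G/\rho$.
>
> *Search.* Repeat the following. Set $b=\hat y$, $B_0=B((a,b),\rho)$ and $\psi=\frac\lambda2\|x-a\|^2+\frac\nu2\|y-b\|^2$. Compute $(\hat x,\hat y)=\mathrm{Solve}(\psi,B_0)$, and apply the first applicable rule:
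>
> 1. If $\|\hat y-b\|>\rho/2$, keep $a,\lambda,\nu$ unchanged.
> 2. If $\nu>\alpha\lambda$, halve $\nu$.
> 3. If $\|\hat x-a\|>\rho/2$, set $a=\hat x$ and $\nu=G/\rho$.
> 4. If $\lambda>\lambda_*$, halve $\lambda$, and set $a=\hat x$ and $\nu=G/\rho$.
> 5. Otherwise, end the search with $\hat z_0=(\hat x,\hat y)$.
>
> *Refine.* For $k=0,\dots,N-1$, add $\frac{2^k\lambda}{2}\|z-\hat z_k\|^2$ to $\psi$ and compute
> $$\hat z_{k+1}=\mathrm{Solve}\big(\psi,B(\hat z_k,r_k)\big),\qquad r_k=2^{-k}\rho/100 .$$
>
> *Output:* $\hat z_N$.

### 4.2 Proof Sketch of Theorem 2

The complete proof is in Appendix C.

**Local games.** On a small box, $f_\psi$ has a unique saddle point $\bar z$. Regret against $\bar z$ controls the mean squared distance of the iterates from it. Squared distance is convex in the original coordinates, so ordinary averaging locates $\bar z$.

**Search.** If a player's component of $\bar z$ lies strictly inside its ball, hidden convexity makes it an approximate *global* best response. If that component lies far from the center, recentering improves a potential function. The maximizer's center moves until its component is an approximate best response, and only then does the minimizer's center move. This takes $\widetilde{\mathcal O}((D/\rho)^2)=\widetilde{\mathcal O}(\zeta^2)$ local solves.

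**Refinement.** The last saddle point of the search has a small gap, but we know it only to within $\rho/100$. We repeatedly double the added regularization and halve the radius. Their product stays constant, so each halving of the error can be done within the same query budget.

## 5 Optimization under Hidden-Convex Constraints

Consider a feasible problem

$$
F^*=\min_{x\in\mathcal X}\{F_0(x):F_1(x)\le0,\dots,F_m(x)\le0\}.
$$

Suppose that every $F_i$ is $G$-Lipschitz, satisfies $|F_i|\le A$, and is a convex function of one common unknown map $p(x)$ as in Assumptions 1 and 2. A query returns unbiased estimates of the values $F_i(x)$ and of subgradients of norm at most $G$, each with variance at most $\sigma^2$.

**Corollary 3 (Functional constraints).** *For $0<\varepsilon\le1$, with probability at least $1-\delta$, a point $x$ satisfying*

$$
F_0(x)\le F^*+\varepsilon,\qquad \max_{1\le i\le m}F_i(x)\le\varepsilon
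$$

*can be found in $\widetilde{\mathcal O}(\varepsilon^{-2})$ queries. The hidden factor is polynomial in $m,A,G,D,\sigma,\zeta$ and polylogarithmic in $1/\varepsilon$ and $1/\delta$.*

Neither a Slater point nor a bound on Lagrange multipliers is required. The proof is in Appendix D.

## 6 Conclusion and Future Work

For smooth reparameterizations of bounded distortion, hidden convex-concave games have the same oracle complexity as convex-concave games, up to logarithms. The circulation identified in [2] can be absorbed locally by anchors at all time scales. The zero-sum structure then extends the local guarantee to the whole domain.

We have not determined the optimal dependence on $\zeta$. Our analysis also needs Lipschitz Jacobians, so it does not cover the nonsmooth maps allowed in [7, 8]. Finally, the search coordinates the two players and uses their value functions as potentials. It remains open whether comparable rates hold for hidden monotone games with more players.

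## A Proofs for Section 2: Hidden Directions

Statements about the minimizer also hold for the maximizer, with $-f$ and $q$ in place of $f$ and $p$.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $z=(x,y)\in\mathcal Z$ and $u\in\mathcal X$.*

*(i) The vector $\Lambda^x(z,u)$ is well defined and has norm at most $D$. There is a curve $c:[0,1]\to\mathcal X$ with*

$$
c(\tau)=x+\tau\Lambda^x(z,u)+o(\tau),\qquad f(c(\tau),y)\le(1-\tau)f(x,y)+\tau f(u,y).
$$

*In particular, (2) holds under Assumption 3.*

*(ii) $\|R^x(z,u)\|\le\frac\kappa2\|u-x\|^2$.*

*Let $B$ be a box of radius $r$ with $\kappa r\le1/4$.*

*(iii) If $x,u,a'\in B^x$, then*

$$
\langle x-a',\Lambda^x(z,u)\rangle\le\tfrac12\|u-a'\|^2-\tfrac12\|x-a'\|^2-\tfrac14\|u-x\|^2, \tag{4}
$$

*and $c(\tau)\in B^x$ for small $\tau$. Consequently, $\langle n,\Lambda(z,w)\rangle\le0$ whenever $z,w\in B$ and $n$ is in the normal cone of $B$ at $z$.*

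*(iv) For $w\in B$, the map $R(\cdot,w)$ is $9\kappa r$-Lipschitz on $B$ and vanishes at $w$.*

**Proof.** (i) Let $c(\tau)$ be the preimage of $(1-\tau)p(x,y)+\tau p(u,y)$ under $p(\cdot,y)$. It exists because the image is convex, and the inequality for $f$ follows from Assumption 1. A continuous injection on a compact set has a continuous inverse, so $c(\tau)\to x$ as $\tau\to0$. Taylor's formula gives

$$
\tau\big(p(u,y)-p(x,y)\big)=J_p(z)(c(\tau)-x)+\mathcal O(\|c(\tau)-x\|^2).
$$

Since $J_p(z)$ is injective, $\|c(\tau)-x\|=\mathcal O(\tau)$. Hence $(c(\tau)-x)/\tau$ converges to the unique solution of the equation defining $\Lambda^x$. Its norm is at most $\|p(u,y)-p(x,y)\|/\mu\le D$.

The subgradient inequality along $c$ gives $\langle V^x(z),\Lambda^x(z,u)\rangle\le f(u,y)-f(x,y)$. Adding the corresponding inequality for the maximizer proves (2).

(ii) We have $J_p(z)R^x(z,u)=E(z)(u-x)$, where

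$$
E(z):=\int_0^1\big[J_p(x+\tau(u-x),y)-J_p(x,y)\big]\,d\tau,\qquad \|E(z)\|\le\tfrac\beta2\|u-x\|.
$$

The claim follows on dividing by $\mu$.

(iii) Write $\Lambda^x=u-x+R^x$. The first part contributes

$$
\langle x-a',u-x\rangle=\tfrac12\big(\|u-a'\|^2-\|x-a'\|^2-\|u-x\|^2\big).
$$

By (ii), the second contributes at most $2r\cdot\frac\kappa2\|u-x\|^2\le\frac14\|u-x\|^2$. This proves (4).

Now let $a'$ be the center of $B^x$. If $u=x$ or $\|x-a'\|<r$, the curve initially stays in $B^x$. Otherwise, (4) shows that $\|c(\tau)-a'\|^2$ has a strictly negative derivative at zero, with the same conclusion. The normal-cone inequality follows by differentiating along the curves of the two players.

(iv) For $z,z'\in B$, we have $\|E(z)-E(z')\|\le2\beta\|z-z'\|$ and $\|E(z')\|\le\beta r$. Also, $\|R^x(z',u)\|\le2\kappa r^2\le r$. Therefore the right side of

$$
\begin{aligned}
J_p(z)\big(R^x(z,u)-R^x(z',u)\big)={}&(E(z)-E(z'))(u-x)+E(z')(x'-x)\\
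&-(J_p(z)-J_p(z'))R^x(z',u)
\end{aligned}
$$

has norm at most $6\beta r\|z-z'\|$. Each block of $R(\cdot,w)$ is thus $6\kappa r$-Lipschitz, and $6\sqrt2<9$. Finally, $R(w,w)=0$ by (ii). ∎

## B Proofs for Section 3: Proof of Theorem 1

### B.1 The anchors dominate the circulation

The next lemma holds for an arbitrary path.

**Lemma 2.** *Let $B$ be a convex set of diameter at most $\omega$, and let $w\in B$. Let $R$ be a $\theta$-Lipschitz vector field on $B$ with $R(w)=0$. Suppose that $T\le2^{K-1}$ and $\theta K\le1/20$. For any $z_0,\dots,z_T\in B$, define $m_t^j$ as in Algorithm 1 and put $s_t=\sum_j\gamma_j(z_t-m^j_{t-1})$. Then*

$$
\sum_{t=1}^T\langle s_t,\,w-z_t+R(z_t)\rangle\le\frac{11}{20}K\omega^2-\frac14\sum_{t=1}^T\|z_t-z_{t-1}\|^2 .
$$

**Proof.** Define

$$
e_t^j=z_t-m^j_{t-1},\qquad \mathcal E_j=\sum_{t=1}^T\gamma_j\|e_t^j\|^2,\qquad \mathcal E=\sum_{j=0}^{K-1}\mathcal E_j .
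$$

All the averages lie in $B$, where $\|R\|\le\theta\omega$. They satisfy

$$
m_t^j-m_{t-1}^j=\gamma_je_t^j,\qquad z_t-m_t^j=(1-\gamma_j)e_t^j. \tag{5}
$$

**Step 1: The telescoping part.** Expanding $\|m_t^j-w\|^2$ gives

$$
\gamma_j\langle e_t^j,w-z_t\rangle=\tfrac12\|m^j_{t-1}-w\|^2-\tfrac12\|m^j_t-w\|^2-\gamma_j\big(1-\tfrac{\gamma_j}2\big)\|e_t^j\|^2 .
$$

Summing over $t$ and $j$, we obtain

$$
\sum_t\langle s_t,w-z_t\rangle\le\tfrac12K\omega^2-\tfrac12\mathcal E. \tag{6}
$$

**Step 2: Consecutive scales.** Let $C_j=\sum_t\gamma_j\langle e_t^j,R(z_t)\rangle$. Fix $j<K-1$ and put $d_t=m_t^j-m_t^{j+1}$. Then

$$
d_0=0,\qquad d_{t-1}=e_t^{j+1}-e_t^j,\qquad d_t-d_{t-1}=\gamma_j\big(e_t^j-\tfrac12e_t^{j+1}\big).
$$

Summation by parts yields

$$
\begin{aligned}
C_j-C_{j+1}={}&\sum_t\langle d_t-d_{t-1},R(z_t)-R(m_t^j)\rangle+\langle d_T,R(m_T^j)\rangle\\
&-\sum_t\langle d_{t-1},R(m_t^j)-R(m_{t-1}^j)\rangle .
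\end{aligned}
$$

The middle term is at most $\theta\omega^2$. By (5), the two sums together contribute at time $t$ at most

$$
\theta\gamma_j\big(2\|e_t^j\|^2+\tfrac32\|e_t^j\|\|e_t^{j+1}\|\big)\le\theta\gamma_j\big(3\|e_t^j\|^2+\|e_t^{j+1}\|^2\big).
$$

Since $\gamma_j=2\gamma_{j+1}$, it follows that

$$
C_j-C_{j+1}\le\theta\big(\omega^2+3\mathcal E_j+2\mathcal E_{j+1}\big). \tag{7}
$$

**Step 3: Summing the scales.** At the slowest scale, $C_{K-1}\le\gamma_{K-1}T\theta\omega^2\le\theta\omega^2$. Summing (7) therefore gives $C_j\le\theta(K\omega^2+5\mathcal E)$ for every $j$. Hence

$$
\sum_t\langle s_t,R(z_t)\rangle=\sum_jC_j\le\theta K(K\omega^2+5\mathcal E)\le\tfrac1{20}K\omega^2+\tfrac14\mathcal E .
$$

Add (6). The claim follows because $m_t^0=z_t$, so that $\mathcal E\ge\mathcal E_0=\sum_t\|z_t-z_{t-1}\|^2$. ∎

### B.2 Proof of Theorem 1 using Lemma 2

Set $\omega=\sqrt8\,r$ and $\theta=9\kappa r$, so that $\theta K\le1/20$. Write $\Lambda_t=\Lambda(z_t,w)$ and $\Delta_t=g_t-g_{t-1}$, with $\Delta_0=0$. The optimality condition for $z_t$ is

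$$
\eta\big(g_t-\Delta_t+\Delta_{t-1}+\nabla\psi(z_t)\big)+s_t+n_t=0,
$$

where $n_t$ is in the normal cone of $B$ at $z_t$. Lemma 1(iii) gives $\langle n_t,\Lambda_t\rangle\le0$. Taking inner products with $\Lambda_t$ and summing by parts, we get

$$
\eta\sum_{t=1}^T\langle g_t+\nabla\psi(z_t),-\Lambda_t\rangle
\le\sum_{t=1}^T\langle s_t,\Lambda_t\rangle-\eta\langle\Delta_T,\Lambda_T\rangle+\eta\sum_{t=1}^{T-1}\langle\Delta_t,\Lambda_{t+1}-\Lambda_t\rangle .
$$

By Lemma 1(iv), $\|\Lambda_T\|\le2\omega$ and $\|\Lambda_{t+1}-\Lambda_t\|\le2\|z_{t+1}-z_t\|$. Using $2ab\le8a^2+b^2/8$, the last two terms are together at most

$$
8\eta^2\sum_{t=1}^T\|\Delta_t\|^2+\frac{\omega^2}8+\frac18\sum_{t=1}^T\|z_t-z_{t-1}\|^2 .
$$

Apply Lemma 2 to the first term. Since $\frac{11}{20}K\omega^2+\frac18\omega^2\le8Kr^2$, dividing by $\eta$ proves the theorem. ∎

## C Proofs for Section 4: Proof of Theorem 2

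### C.1 Regularized local games

In this subsection, $B_0$ is a box with center $(a,b)$ and radius $\rho$, where $\kappa\rho K\le1/200$. Up to additive constants, the regularizer has the form

$$
\psi_1(x)=\tfrac{\lambda_1}2\|x-a'\|^2,\qquad \psi_2(y)=\tfrac{\lambda_2}2\|y-b'\|^2,\qquad (a',b')\in B_0,
$$

with $\underline\lambda:=\min\{\lambda_1,\lambda_2\}>0$. A sum of such regularizers has the same form, because $B_0$ is a product of convex sets.

**Lemma 3.** *The payoff $f_\psi$ has a unique saddle point $\bar z=(\bar x,\bar y)$ on $B_0$. Moreover:*

*(i) For all $z\in B_0$, $\ \langle V(z)+\nabla\psi(z),-\Lambda(z,\bar z)\rangle\ge\frac{\underline\lambda}4\|z-\bar z\|^2$.*

*(ii) If $\|\bar x-a\|<\rho$, then $\min_{\mathcal X}f(\cdot,\bar y)\ge f(\bar z)-D\|\nabla\psi_1(\bar x)\|$.*

*(iii) If $\|\bar y-b\|<\rho$, then $\max_{\mathcal Y}f(\bar x,\cdot)\le f(\bar z)+D\|\nabla\psi_2(\bar y)\|$.*

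**Proof.** Fix $y$, let $x$ minimize $f_\psi(\cdot,y)$ on $B_0^x$, and let $u\in B_0^x$. The curve of Lemma 1 initially stays in $B_0^x$. Minimality along it gives

$$
f(u,y)-f(x,y)+\langle\nabla\psi_1(x),\Lambda^x((x,y),u)\rangle\ge0. \tag{8}
$$

Together with (4), this implies $f_\psi(u,y)-f_\psi(x,y)\ge\frac{\lambda_1}4\|u-x\|^2$. The same argument applies to the maximizer, so both players have unique best responses.

By compactness and continuity of $f_\psi$, these best responses are continuous. Brouwer's theorem gives a fixed point of the joint best-response map, which is a saddle point. Saddle points of a zero-sum game are interchangeable, so uniqueness of best responses makes this one unique.

By (2) and (4), the left side of (i) is at least

$$
f_\psi(x,\bar y)-f_\psi(\bar x,y)+\tfrac{\underline\lambda}4\|z-\bar z\|^2 .
$$

The first difference is nonnegative by the saddle property, which proves (i).

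If $\|\bar x-a\|<\rho$, the curve from $\bar x$ toward *any* $u\in\mathcal X$ initially stays in $B_0^x$. Thus (8) holds at $\bar z$ for all $u\in\mathcal X$, and $\|\Lambda^x\|\le D$ gives (ii). Part (iii) is symmetric. ∎

For a box $B$ of radius $r$ and a failure probability $\delta'$, we define $\mathrm{Solve}(\psi,B)$ as follows. Run Algorithm 1 a total of $\lceil8\ln(1/\delta')\rceil$ times, with

$$
\eta=\min\Big\{\frac1{16L},\ \frac rS\sqrt{\frac K{8T}}\Big\},
$$

where the second entry is infinite if $S=0$. Return an output that is within $r/150$ of more than half of the outputs. If there is none, return the first output. The returned point always lies in $B$.

**Lemma 4.** *There is a universal constant $C_0$ with the following property. Suppose that $\bar z\in B\subseteq B_0$, that $B$ has radius $r\le\rho$, and that*

$$
C_0K\Big(\frac L{\underline\lambda}+\frac{S^2}{\underline\lambda^2r^2}\Big)\le T\le2^{K-1}.
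$$

*Then $\mathrm{Solve}(\psi,B)$ returns a point within $r/100$ of $\bar z$ with probability at least $1-\delta'$.*

**Proof.** Consider one run, conditionally on everything before it, and put $\xi_t=g_t-V(z_t)$. Assumption 3 gives

$$
\|g_t-g_{t-1}\|^2\le4\big(L^2\|z_t-z_{t-1}\|^2+M^2+\|\xi_t\|^2+\|\xi_{t-1}\|^2\big).
$$

Apply Theorem 1 with $w=\bar z$. Since $\eta\le1/(16L)$, its negative term absorbs the terms containing $L^2$. The vector $\Lambda(z_t,\bar z)$ is determined before $g_t$ is drawn, so $\mathbb E\langle\xi_t,\Lambda(z_t,\bar z)\rangle=0$. By Lemma 3(i),

$$
\frac{\underline\lambda}4\,\mathbb E\sum_{t=1}^T\|z_t-\bar z\|^2\le\frac{8Kr^2}\eta+64\eta S^2T\le128KLr^2+46\,rS\sqrt{KT}.
$$

By Jensen's inequality, the output $\tilde z$ of the run satisfies

$$
\frac{\mathbb E\|\tilde z-\bar z\|^2}{r^2}\le\frac{512KL}{\underline\lambda T}+\frac{184S}{\underline\lambda r}\sqrt{\frac KT}\le\frac{512}{C_0}+\frac{184}{\sqrt{C_0}} .
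$$

Choose $C_0$ so that the right side is at most $1/(4\cdot300^2)$. By Markov's inequality, each run lands within $r/300$ of $\bar z$ with conditional probability at least $3/4$.

By Hoeffding's inequality, more than half of the runs do so with probability at least $1-\delta'$. On this event, every such output qualifies for selection. Every qualifying output is within $r/150$ of one of them, and hence within $r/100$ of $\bar z$. ∎

### C.2 Choice of parameters

In addition to (3), define

$$
\nu_*=\frac{\alpha\lambda_*}4=\frac{\varepsilon}{1600ND^2},\qquad
T=\Big\lceil C_0K\Big(\frac L{\nu_*}+\frac{S^2}{\nu_*^2\rho^2}\Big)\Big\rceil .
$$

Substituting the value of $\rho$ gives

$$
T=\mathcal O\Big(1+KN\frac{LD^2}\varepsilon+K^3N^2\zeta^2\frac{S^2D^2}{\varepsilon^2}\Big). \tag{9}
$$

Let $K$ be the least positive integer for which $T\le2^{K-1}$. By (9), it exists and is logarithmic in the parameters of Theorem 2. Finally, put

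$$
H=\Big\lceil\log_2\frac G{\rho\nu_*}\Big\rceil,\qquad n_{\max}=\big\lceil600H^2(D/\rho)^2\big\rceil+N,\qquad \delta'=\frac\delta{n_{\max}} .
$$

If Algorithm 2 attempts more than $n_{\max}$ calls to Solve, it stops and returns its current point.

Throughout the search, $\lambda>\lambda_*/2>\nu_*$ and $\nu>\alpha\lambda/2>\nu_*$. Lemma 4 therefore applies to every search call, and each of $\lambda$ and $\nu$ takes at most $H$ values. We say that a call *succeeds* if it attains the accuracy stated in Lemma 4.

### C.3 The search terminates

**Lemma 5.** *As long as all calls succeed, the search makes at most $600H^2(D/\rho)^2$ calls.*

**Proof.** Let $\Phi(x)=\max_{\mathcal Y}f(x,\cdot)$. If a call does not trigger rule 1, its exact saddle point satisfies $\|\bar y-b\|\le0.51\rho$. Lemma 3(iii) then gives

$$
\Phi(\bar x)\le f(\bar z)+\nu\rho D. \tag{10}
$$

Divide the calls into *rounds*, each ending when rule 3, 4 or 5 applies. Within a round, $a$ and $\lambda$ are fixed. Divide each round into *phases*, during which $\nu$ is also fixed.

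**Step 1: Calls in a phase.** For the current round, define the $G$-Lipschitz function

$$
\Psi(y)=\min_{x\in B_0^x}\Big\{f(x,y)+\tfrac\lambda2\|x-a\|^2\Big\},\qquad y\in\mathcal Y.
$$

At each saddle point of the round, $\Psi(\bar y)=f(\bar z)+\frac\lambda2\|\bar x-a\|^2$. At the end of a phase, (10) therefore gives

$$
\max\Psi\le\Phi(\bar x)+\tfrac\lambda2\|\bar x-a\|^2\le\Psi(\bar y)+\nu\rho D. \tag{11}
$$

Consider a phase with parameter $\nu$, centers $b_1,b_2,\dots$, and exact saddle points $(\bar x_i,\bar y_i)$. If it is the first phase of its round, put $\bar y_0=b_1$. Otherwise, take $\bar y_0$ from the last saddle point of the preceding phase. In both cases,

$$
\max\Psi-\Psi(\bar y_0)\le2\nu\rho D .
$$

In the first case this follows from $\nu=G/\rho$, and in the second from (11).

For every $i\ge1$, we have $\|\bar y_{i-1}-b_i\|\le\rho/100$. Thus $\bar y_{i-1}$ is feasible in call $i$, and the saddle property gives

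$$
\Psi(\bar y_i)\ge\Psi(\bar y_{i-1})+\tfrac\nu2\big(\|\bar y_i-b_i\|^2-\|\bar y_{i-1}-b_i\|^2\big).
$$

If call $i$ triggers rule 1, then $\|\bar y_i-b_i\|\ge0.49\rho$, so $\Psi$ increases by at least $0.12\nu\rho^2$. Every call of the phase except the last triggers rule 1. The phase therefore has at most $1+17D/\rho\le18D/\rho$ calls.

**Step 2: Rounds with a given $\lambda$.** Let $a_1,a_2,\dots$ be their centers. Now let $(\bar x_i,\bar y_i)$ denote the last exact saddle point of round $i$.

If $\lambda=G/\rho$, put $\bar x_0=a_1$. Otherwise, let $\bar z_0$ be the last saddle point computed with parameter $2\lambda$. In the latter case both of its components are strictly inside their balls, so Lemma 3 gives

$$
\Phi(\bar x_0)\le f(\bar z_0)+2\alpha\lambda\rho D,\qquad \min\Phi\ge\min_{\mathcal X}f(\cdot,\bar y_0)\ge f(\bar z_0)-2\lambda\rho D .
$$

In the former case, $\Phi(\bar x_0)-\min\Phi\le GD=\lambda\rho D$. In either case, $\Phi(\bar x_0)-\min\Phi\le3\lambda\rho D$.

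Each round ends with $\nu\le\alpha\lambda$, and $\|\bar x_{i-1}-a_i\|\le\rho/100$. By (10) and the saddle property,

$$
\begin{aligned}
\Phi(\bar x_i)&\le f(\bar x_i,\bar y_i)+\alpha\lambda\rho D\\
&\le\Phi(\bar x_{i-1})+\tfrac\lambda2\big(\|\bar x_{i-1}-a_i\|^2-\|\bar x_i-a_i\|^2\big)+0.02\lambda\rho^2 .
\end{aligned}
$$

If the round ends with rule 3, then $\|\bar x_i-a_i\|\ge0.49\rho$, so $\Phi$ decreases by at least $0.1\lambda\rho^2$. There are thus at most $1+30D/\rho\le31D/\rho$ rounds for each $\lambda$.

**Step 3: Total.** There are at most $H$ values of $\lambda$ and at most $H$ phases per round. The number of calls is at most $18\cdot31\,H^2(D/\rho)^2$. ∎

### C.4 Refinement

**Lemma 6.** *Each refinement call satisfies the hypotheses of Lemma 4, provided that all earlier calls succeeded. If all calls succeed, then $\operatorname{Gap}(\hat z_N)\le\varepsilon$.*

**Proof.** Keep the last box $B_0$ of the search. Let $f_k$ be the regularized payoff after $k$ terms have been added, and let $\bar z_k$ be its saddle point on $B_0$.

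**Step 1: The iterates stay inside $B_0$.** We have $\hat z_{i+1}\in B(\hat z_i,r_i)$ for every $i$. Hence, for $i\ge k$, each component of every point in $B(\hat z_i,r_i)$ is within $2r_k$ of the corresponding component of $\hat z_k$. The components of $\hat z_0$ are within $\rho/2$ of $a$ and $b$. All refinement boxes therefore lie in $B((a,b),0.52\rho)$. In particular, the regularizers have the form required in Section C.1.

**Step 2: The error halves.** We prove $\|\hat z_k-\bar z_k\|\le r_k$ by induction. The case $k=0$ is the success of the last search call. The saddle properties of $\bar z_k$ and $\bar z_{k+1}$ give

$$
f_k(\bar x_{k+1},\bar y_k)\ge f_k(\bar x_k,\bar y_{k+1}),\qquad
f_{k+1}(\bar x_{k+1},\bar y_k)\le f_{k+1}(\bar x_k,\bar y_{k+1}).
$$

Since $f_{k+1}-f_k=\frac{2^k\lambda}2(\|x-\hat x_k\|^2-\|y-\hat y_k\|^2)$, subtraction yields

$$
\|\bar z_{k+1}-\hat z_k\|\le\|\bar z_k-\hat z_k\|\le r_k .
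$$

Thus $B(\hat z_k,r_k)$ contains the new saddle point. For this call, $\underline\lambda\ge2^k\lambda\ge\nu_*$ and $\underline\lambda r_k\ge\lambda_*\rho/200\ge\nu_*\rho$. Lemma 4 applies, and success gives $\|\hat z_{k+1}-\bar z_{k+1}\|\le r_k/100\le r_{k+1}$.

**Step 3: The final gap.** By Step 1 and $\nu\le\lambda$, each block of the gradient of the final regularizer at $\bar z_N$ has norm at most

$$
\lambda\rho+\sum_{k=0}^{N-1}2^k\lambda\cdot2r_k=\lambda\rho\Big(1+\frac N{50}\Big)\le2N\lambda\rho .
$$

Both components of $\bar z_N$ are strictly inside the balls of $B_0$. Lemma 3(ii)–(iii) and $\lambda\le\lambda_*$ give $\operatorname{Gap}(\bar z_N)\le4ND\rho\lambda_*=\varepsilon/2$. The gap is $G$-Lipschitz in each variable, so

$$
\operatorname{Gap}(\hat z_N)\le\varepsilon/2+2Gr_N\le\varepsilon .\qquad ∎
$$

**End of Proof of Theorem 2.** Given that all earlier calls succeeded, each call fails with probability at most $\delta'$. With probability at least $1-\delta$, none of the at most $n_{\max}$ calls fails. On this event, Lemma 5 shows that the algorithm finishes within its budget, and Lemma 6 gives the required gap.

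The number of queries is always at most $n_{\max}\lceil8\ln(1/\delta')\rceil(T+1)$. Since $D/\rho=200\zeta K$, we have $n_{\max}=\widetilde{\mathcal O}(\zeta^2)$. Substituting (9) proves the stated bound. ∎

## D Proofs for Section 5: Proof of Corollary 3

For a level $\ell\in[-A,A]$, let $\mathcal Y$ be the probability simplex on $\{0,\dots,m\}$, and define

$$
f_\ell(x,y)=y_0(F_0(x)-\ell)+\sum_{i=1}^my_iF_i(x),\qquad \Phi_\ell(x)=\max_{y\in\mathcal Y}f_\ell(x,y).
$$

This game satisfies Assumptions 1 and 2 with the given map $p$ and with $q(x,y)=\mu y$. The estimates of values and subgradients provide an oracle as in Assumption 3, with a bounded field $V$ and bounded variance. All its constants are polynomially bounded in $m,A,G,D,\sigma,\zeta$.

By Theorem 2, $\widetilde{\mathcal O}(\varepsilon^{-2})$ queries produce $x_\ell$ with $\Phi_\ell(x_\ell)\le\min\Phi_\ell+\varepsilon/4$. Another $\widetilde{\mathcal O}(\varepsilon^{-2})$ queries estimate $\Phi_\ell(x_\ell)$ to within $\varepsilon/8$, using medians of means for the values $F_i(x_\ell)$. *Accept* $\ell$ if the estimate is at most $3\varepsilon/8$.

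When both guarantees hold, every $\ell\ge F^*$ is accepted, because $\min\Phi_\ell\le0$. Moreover, every accepted level satisfies $\Phi_\ell(x_\ell)\le\varepsilon/2$.

Test $\ell=A$ and then bisect $[-A,A]$. Replace the upper endpoint by the midpoint when the midpoint is accepted, and replace the lower endpoint otherwise. The upper endpoint is always an accepted level, and the lower endpoint never exceeds $F^*$.

After $\mathcal O(\log(2+A/\varepsilon))$ tests, we have an accepted level $\ell\le F^*+\varepsilon/2$. The corresponding point satisfies $F_0(x_\ell)\le F^*+\varepsilon$ and $F_i(x_\ell)\le\varepsilon/2$ for all $i\ge1$. Dividing the failure probability $\delta$ among the tests completes the proof. ∎
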